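# LIMITED-WIDTH ANTICHAIN PARTITIONS AS LOWER BOUNDS FOR SCHEDULING

Claude

*Autonomous unpublished manuscript*

**Abstract**

The least number of antichains of size at most κ that partition a poset is a lower bound on the time needed to process its elements, as unit jobs, on κ machines. For κ = 2 the bound is known to be exact. It is shown that the worst-case ratio of the optimal schedule length to this bound is 2 − Θ((log κ)/κ) as κ → ∞. The ratio is found exactly for several small values: it is 3/2 for κ = 3, 4, it is 5/3 for κ = 5, 6, and it is 7/4 for κ = 8. The same asymptotic estimate holds for the ratio of the optimal preemptive schedule length to the linear programming relaxation of the bound.

## 1. Introduction

A theorem of Fujii, Kasami and Ninomiya [1969] says that the shortest two-machine schedule for partially ordered unit jobs is as short as the smallest partition of the jobs into singletons and incomparable pairs. We ask how much of this theorem survives on more machines. For a finite nonempty poset $P$, whose elements we call *jobs*, and an integer $\kappa\ge2$, we compare two numbers:

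(1) $a_\kappa(P)$, the least number of antichains, each of size at most $\kappa$, that partition $P$;

(2) $\sigma_\kappa(P)$, the least number of such antichains when they must form a sequence of *steps* in which $u$ comes before $v$ whenever $u<v$.

Shum and Trotter [1991] motivate the computation of $a_\kappa$, their problem MPLA, by the inequality $a_\kappa\le\sigma_\kappa$. They do not examine the quality of this bound, which is measured by
$$\rho_\kappa=\sup_P\ \sigma_\kappa(P)/a_\kappa(P).$$

The two-machine theorem says that $\rho_2=1$. Since $a_\kappa(P)$ is at least $|P|/\kappa$ and at least the size of a longest chain, the list scheduling argument of Graham [1966] gives $\rho_\kappa\le2-1/\kappa$. The algorithm of Coffman and Graham [1972] has approximation ratio $2-2/\kappa$ (Lam and Sethi [1977]), and Gangal and Ranade [2008] obtain $2-7/(3\kappa+1)$ for $\kappa\ge4$. These two guarantees are relative to $\sigma_\kappa$, however, and not to $a_\kappa$. For preemptive schedules, classes of instances on which the fractional antichain bound is exact are given by Moukrim and Quilliot [1997] and by Damay, Quilliot and Sanlaville [2008]. We know of no earlier determination of the worst case in either setting for $\kappa\ge3$.

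In Section 2 we construct posets with a large ratio, and we adapt the analysis of Lam and Sethi to prove $\rho_\kappa\le2-1/\lceil\kappa/2\rceil$. Equality holds for $\kappa\le6$ and for $\kappa=8$, but this pattern does not persist. Section 3 develops ways of shortening a schedule obtained from an antichain partition. These are used in Section 4 to prove the main result: for all sufficiently large $\kappa$,
$$2-\frac1{\lfloor\kappa/\log_2\kappa\rfloor}\ \le\ \rho_\kappa\ \le\ 2-\frac{\ln\kappa}{8500\,\kappa}.$$
The preemptive estimate follows as a corollary.

## 2. Examples and Small Values of κ

An *upset* is a set of jobs that contains all successors of its members, and a *downset* is defined dually. We write $X<Y$ if every job of $X$ precedes every job of $Y$.

**Boolean form.** Suppose each job $v$ has a *type* $(S(v),c(v))$, consisting of a set $S(v)\subseteq\{1,\dots,T\}$ and a *color* $c(v)\in\{1,\dots,T\}\setminus S(v)$. Put $S^+(v)=S(v)\cup\{c(v)\}$, and regard the type as an arc from $S(v)$ to $S^+(v)$ in the Boolean lattice. The rule
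$$u<v\iff S^+(u)\subseteq S(v)\tag{2.1}$$
defines a partial order in which each color class is an antichain. If no color class has more than $\kappa$ jobs, we say that the poset is in *Boolean form with $T$ colors*.

Conversely, color the jobs of any poset by a partition into $T$ antichains of size at most $\kappa$, and set $S(v)=\{c(u):u<v\}$. Then (2.1) extends the given order, which cannot decrease $\sigma_\kappa$. Hence $\rho_\kappa$ is the supremum of $\sigma_\kappa/T$ over posets in Boolean form. (Recording the set of earlier colors is a familiar device for arc colorings; see Harner and Entringer [1972].)

**Examples.** Define $L(1)=0$ and $L(p)=L(\lfloor p/2\rfloor)+L(\lceil p/2\rceil)+p$ for $p\ge2$. Thus $L(2)=2$, $L(3)=5$, and by induction $L(p)\le p\lceil\log_2p\rceil$.

**Theorem 2.1** Let $p,q$ be positive integers with $L(p)+L(q)<\kappa$, and let $T=p+q-1$. Then some poset has $a_\kappa\le T$ and $\sigma_\kappa\ge2T-1$. In particular, $\rho_\kappa\ge2-1/\lfloor\kappa/\log_2\kappa\rfloor$ for $\kappa\ge4$.

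**Proof:** Let $E$ and $A$ be disjoint sets of colors with $|A|=p$. The usual halving recursion gives at most $L(p)$ arcs that contain, for each $c\in A$, a path from $E\cup\{c\}$ to $E\cup A$. Indeed, split $A$ into nearly equal parts $A_1,A_2$, treat each recursively, and add paths from $E\cup A_1$ and $E\cup A_2$ to $E\cup A$. These two paths have $p$ arcs together. By complementation, if $|B|=q$, there are at most $L(q)$ arcs that contain a path from $\emptyset$ to $B\setminus\{c\}$ for each $c\in B$.

Choose $A\cap B=\{o\}$ and $E=B\setminus\{o\}$, so that $|A\cup B|=T$. Create one job for each arc in the two families.

Next give each color a *central* arc. For $c\in B$ it goes from $B\setminus\{c\}$ to $B$, and for $c\in A$ it goes from $E$ to $E\cup\{c\}$. The two definitions agree for $c=o$. Put enough jobs on the central arcs that each color has exactly $\kappa$ jobs, and order all jobs by (2.1).

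There are more than $(T-1)\kappa$ central jobs, so they occupy at least $T$ steps of any schedule. Each is preceded by a chain of $q-1$ jobs and followed by a chain of $p-1$ jobs. Hence $\sigma_\kappa\ge T+(q-1)+(p-1)=2T-1$.

For the last assertion take $q=1$ and $p=\lfloor\kappa/\log_2\kappa\rfloor\le\kappa/2$. Then $L(p)<p\log_2(2p)\le\kappa$. ■

**A bound for every κ.** The next proof uses the labeling of Coffman and Graham. The idea of joining blocks of the schedule by means of an extra job is due to Lam and Sethi.

**Theorem 2.2** For $\kappa\ge2$ we have $\rho_\kappa\le2-1/\lceil\kappa/2\rceil$, with equality for $\kappa=2,3,4,5,6,8$.

**Proof:** Assign labels $\alpha(v)=1,2,\dots$ in turn. Write $w(X)=\sum_{x\in X}2^{\alpha(x)}$, and let $\Gamma(v)$ be the set of all successors of $v$. Among the unlabeled jobs whose successors are all labeled, the next label goes to one that minimizes $w(\Gamma(v))$. Then
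$$\alpha(u)>\alpha(v)\ \Longrightarrow\ w(\Gamma(u))\ge w(\Gamma(v)),\tag{2.2}$$
because when $v$ was labeled, $u$ either was a candidate or had an unlabeled successor.

Form steps $Z_1,Z_2,\dots$ by always running as many available jobs as possible, highest labels first. Let $u_e$ be the job of highest label not run before step $e$, and put $P_e=\{v:\alpha(v)\ge\alpha(u_e)\}$. This is a downset, it is finished at step $e$, and $Z_e\cap P_e=\{u_e\}$. The priority rule gives:

(∗) If $|Z_t\cap P_e|<\kappa$, then each job of $P_e$ run after step $t$ has a predecessor in $Z_t\cap P_e$.

We claim that $P_e$ contains sets $W_1<\dots<W_j$, with integers $F_i\ge0$ and $N_i\ge1$, such that:

- $\sum_i(F_i+N_i)=e$ and $|W_i|\ge\kappa F_i+2N_i-1$;
- $W_i$ contains a chain of $N_i$ jobs, which ends in $u_e$ when $i=j$;
- $W_j$ is an upset of $P_e$.

We use induction on $e$. Let $s<e$ be largest with $Z_s\cap P_e=\{u_s\}$, or $s=0$ if there is no such step. Let $X$ be the set of jobs of $P_e$ run after step $s$. Suppose that $F$ of the steps $s+1,\dots,e$ contain $\kappa$ jobs of $X$ and $N$ contain fewer. All but the last contain at least two, so $|X|\ge\kappa F+2N-1$. By (∗), $X$ has a chain of $N$ jobs ending in $u_e$. This proves the claim if $s=0$.

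If $s>0$, then $\{u_s\}<X$ by (∗). Take the sets already constructed for $P_s$. If $W_j<X$, append $X$ to the list.

Otherwise some maximal job $v$ of $W_j$ fails to precede a job of $X$. By (2.2), $w(\Gamma(v))\ge w(\Gamma(u_s))\ge w(X)$. The jobs outside $P_e$ together weigh less than any one job of $X$, so $v$ has a successor $x\in P_e\setminus X$. By maximality $x\notin W_j$. Replace $W_j$ by the upset that it generates in $P_e$, and add $F,N$ to $F_j,N_j$. The new set contains the disjoint sets $W_j$, $X$ and $\{x\}$, and the two chains concatenate. The claim follows.

Apply the claim to the last step. With $a_i=a_\kappa(W_i)$ we have $\sum_i a_i\le a_\kappa(P)$ and
$$\kappa(F_i+N_i)\le|W_i|+1+(\kappa-2)N_i\le(2\kappa-2)a_i+1.$$
Thus $d_i=2a_i-F_i-N_i$ satisfies $\kappa d_i\ge2a_i-1$. The even integer $2\lceil\kappa/2\rceil d_i$ is therefore at least $2a_i$. Summing over $i$ gives the upper bound.

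For equality, apply Theorem 2.1 with $(p,q)=(1,1)$ for $\kappa=2$, with $(2,1)$ for $\kappa=3,4$, with $(2,2)$ for $\kappa=5,6$, and with $(3,2)$ for $\kappa=8$. ■

## 3. Rearranging Levels

Throughout this section $P$ is in Boolean form with $T$ colors and $n$ jobs. Its *levels* are the antichains $Y_t=\{v:|S^+(v)|=t\}$, $1\le t\le T$, some of which may be empty. For an interval $I$ of levels, let $P_I$ be the set of their jobs, and define the *gain*
$$g(I)=|I|+|P_I|/\kappa-\sigma_\kappa(P_I),\qquad G=g([1,T]),$$
where $\sigma_\kappa(\emptyset)=0$.

The *residue* $r(X)$ of a set $X$ is the member of $\{1,\dots,\kappa\}$ congruent to $|X|$ modulo $\kappa$. In particular $r(\emptyset)=\kappa$. Put $r_t=r(Y_t)$. An antichain $X$ can be run in $1+(|X|-r(X))/\kappa$ steps.

A *layering* is an ordered partition into possibly empty sets, of any size, in which $u$ lies in an earlier set than $v$ whenever $u<v$. A layering $X_1,\dots,X_{|I|+e}$ of $P_I$ shows that
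$$g(I)\ge\sum_i r(X_i)/\kappa-e.\tag{3.1}$$
The levels themselves give
$$\sum_{t\in I}r_t\le\kappa g(I).\tag{3.2}$$

Gains are therefore positive. By concatenating schedules we see that the gains of disjoint subintervals of $I$ sum to at most $g(I)$. We shall combine this with the standard *covering property*: any finite family of intervals has a subfamily with the same union that splits into two families of disjoint intervals.

For an upset $U$ we write
$$U_t=U\cap Y_t,\qquad D_t=Y_t\setminus U,\qquad \mu(U,I)=\sum_{t\in I}\lfloor|U_t|/\kappa\rfloor.$$
The next three lemmas use only the fact that the levels form a layering. They remain true when the order and the numbering of the levels are both reversed.

**Short delays.**

**Lemma 3.1** Let $s<u$, $A\subseteq Y_s$ and $B\subseteq Y_u$, with $|A|\ge r_s$ and $|B|\ge r_u$. Suppose $g([s,u])<1$. Then:

(a) some job of $A$ precedes some job of $B$;

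(b) for $s<t<u$, fewer than $r_t$ jobs of $Y_t$ fail to have both a predecessor in $A$ and a successor in $B$.

**Proof:** We may assume that $|A|=r_s$ and $|B|=r_u$. Let $U$ be the upset generated by $A$. If (a) fails, then
$$Y_s\setminus A,\quad D_{s+1}\cup U_s,\ \dots,\ D_{u-1}\cup U_{u-2},\quad B\cup U_{u-1},\quad Y_u\setminus B\tag{3.3}$$
is a layering with one extra set. Its first and last sets have residue $\kappa$. By (3.1) the gain is at least 1, a contradiction.

If (b) fails, choose disjoint $C,C'\subseteq Y_t$ with $|C|+|C'|=r_t$, where no job of $C$ follows a job of $A$ and no job of $C'$ precedes a job of $B$. Layer $P_{[s,t-1]}\cup C$ as in (3.3), beginning with $Y_s\setminus A$ and ending with $C\cup U_{t-1}$. Follow this by $Y_t\setminus(C\cup C')$. Finish with the mirror-image layering of $C'\cup P_{[t+1,u]}$, which ends with $Y_u\setminus B$. There are two extra sets, and at least three sets have residue $\kappa$. Again the gain is at least 1. ■

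**Lemma 3.2** For any upset $U$ and interval $I$,
$$|U\cap P_I|\le\kappa\,\bigl(2\mu(U,I)+3g(I)+1\bigr).$$

**Proof:** The levels with $|U_t|\ge\kappa$ contribute at most $2\kappa\mu(U,I)$. Those with $|U_t|\le r_t$ contribute at most $\kappa g(I)$. Any other level has $r_t<|U_t|<\kappa$, so $|Y_t|\ge\kappa+r_t$ and $|D_t|>r_t$. By Lemma 3.1(a), any two such levels span an interval of gain at least 1. Pairing them in order shows that there are at most $2g(I)+1$ of them. ■

**Long delays.** Delaying an upset lets its jobs occupy idle machines. The delay can be made up later, either because the upset has no long chain or because other work is waiting.

**Lemma 3.3** Let $I=[x,y]$ and $J=[y+1,z]$, let $U$ be an upset, and let $\Delta\le\mu(U,I)$ be a positive integer.

(a) If a longest chain in $U\cap P_J$ has at most $|J|-\Delta$ jobs, then $g(I\cup J)\ge\Delta$.

(b) If at least $2\Delta$ levels $t\in J$ have $|D_t|\ge\kappa/2$, then $g(I\cup J)\ge\Delta/2$.

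**Proof:** We arrange the jobs in two rows of cells, the upper for $U$ and the lower for its complement. The columns, numbered from $x$, will form a layering.

Choose integers $0\le m_t\le\lfloor|U_t|/\kappa\rfloor$, $t\in I$, with sum $\Delta$. For $t=x,\dots,y$ in turn, reserve $m_t+1$ consecutive upper cells for $U_t$. These cells fill columns $x,\dots,y+\Delta$, and those of $U_t$ are numbered at least $t$. For $t\in I$, put $D_t$ in the lower cell of column $t$.

In case (a), put $D_t$ in column $t$ for $t\in J$ as well. Put $v\in U\cap P_J$ in column $z+1-j$, where $j$ is the size of a longest chain of $U\cap P_J$ beginning at $v$. This column exceeds $y+\Delta$ and is at least the level of $v$. There are $|I|+|J|$ columns.

In case (b), put $U_t$ in column $t+\Delta$ for $t\in J$. Mark the last $\Delta$ levels of $J$ that have $|D_t|\ge\kappa/2$. All of them exceed $y+\Delta$. Continue the lower row with two cells for each marked $D_t$ and one for each unmarked $D_t$. The cells of $D_t$ are then numbered between $t$ and $t+\Delta$. There are $|I|+|J|+\Delta$ columns.

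In both cases each row respects the order, however a set is divided among its cells. The bounds on the column numbers show that relations from the lower row to the upper row are also respected. There are no relations in the other direction, since $U$ is an upset.

Into each of the first $m_t$ cells of $U_t$ put fewer than $\kappa$ jobs, chosen in number so that the column has residue $\kappa$. Put the rest of $U_t$ in its last cell. This produces $\Delta$ columns of residue $\kappa$, and (a) follows from (3.1).

In case (b), also put at most $\lceil\kappa/2\rceil$ jobs into the first cell of each marked $D_t$, so that its column has residue at least $\kappa/2$. These columns lie beyond $y+\Delta$, so the two adjustments do not interfere. The gain is at least $\Delta+\Delta/2-\Delta$. ■

**Colors between two levels.** The last lemma of this section uses the Boolean form.

**Lemma 3.4** For $x<y$, at most $\kappa(y-x)(|Y_x|+|Y_y|)$ jobs have both a predecessor in $Y_x$ and a successor in $Y_y$.

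**Proof:** Take a spanning forest of the bipartite comparability graph on $Y_x\cup Y_y$. Attach the set $S^+(u)$ to each $u\in Y_x$ and the set $S(u')$ to each $u'\in Y_y$. The sets at the ends of an edge differ in $y-x-1$ colors. If $u<v<u'$, then $c(v)\in S(u')\setminus S^+(u)$. Hence the ends of some edge on the forest path from $u$ to $u'$ differ in $c(v)$. At most $(y-x)(|Y_x|+|Y_y|)$ colors can occur in this way, and each has at most $\kappa$ jobs. ■

## 4. The Worst-Case Ratio for Large κ

**Theorem 4.1** For all sufficiently large $\kappa$,
$$2-\frac1{\lfloor\kappa/\log_2\kappa\rfloor}\ \le\ \rho_\kappa\ \le\ 2-\frac{\ln\kappa}{8500\,\kappa}.$$

The lower bound is in Theorem 2.1. For the upper bound, retain the notation of Section 3 and write $\sigma_\kappa(P)=(2-\varepsilon)T$. We may assume that $\varepsilon\le(\ln\kappa)/\kappa$. By the definition of $G$,
$$\kappa G+(\kappa T-n)=\varepsilon\kappa T\le T\ln\kappa.\tag{4.1}$$
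The first term on the left is positive and the second is nonnegative. So $\varepsilon T$ is a positive integer, and $T\ge\kappa/\ln\kappa$.

Call a level *heavy* if it has more than $\kappa$ jobs, and *light* otherwise. By (3.2), the light levels contain at most $\kappa G$ jobs. We shall show that they contain at least $(T\ln\kappa)/8500$. Asymptotic notation refers to $\kappa\to\infty$ and is uniform in $P$.

**Heavy levels.** Let $H(I)$ be the number of heavy levels in $I$, and let $H=H([1,T])$.

**Lemma 4.2** If (4.1) holds and $\kappa$ is sufficiently large, then $H\le T\kappa^{-1/16}$.

**Proof:** Put $\theta=\kappa^{1/16}$ and $\beta=\theta^5$, and suppose that $H>T/\theta$. Then
$$\kappa G+(\kappa T-n)\le\theta H\ln\kappa,\qquad H\ge\kappa/(\theta\ln\kappa).\tag{4.2}$$
Call a heavy level $t$ *clean* if $\kappa g(I)\le\beta H(I)$ for every interval $I$ containing $t$. A clean level has $r_t\le\beta$. By the covering property, the number of heavy levels that are not clean is at most
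$$2\kappa G/\beta=o(H/\theta^3).\tag{4.3}$$

We shall find a chain through the clean levels that is comparable with almost all jobs on other levels. A count modulo $\kappa$ will then show that the colors have too much unused capacity.

*Step 1. Let $t$ be clean, and let $U$ be an upset with $|D_t|\ge r_t$. Then for all $s<t$,*
$$|U\cap P_{[s,t-1]}|\le20\beta H([s,t]).\tag{4.4}$$

Suppose not, and take the largest $s$ for which (4.4) fails. Put $h=H([s,t])$ and $\gamma=g([s,t])$, so that $\gamma\le\beta h/\kappa$. If $\gamma<1$, Lemma 3.1(a) gives $|U_i|<r_i$ for $s\le i<t$. The left side of (4.4) is then at most $\kappa\gamma\le\beta h$. Hence $\gamma\ge1$, and $h\ge\kappa/\beta$.

Split $[s,t]$ into $I=[s,p-1]$ and $J=[p,t]$ with $H(J)=\lfloor h/2\rfloor$. By the choice of $s$, we have $|U\cap P_{[p,t-1]}|\le10\beta h$. Therefore $|U\cap P_I|>10\beta h\ge10\kappa\gamma$, and Lemma 3.2 yields $\mu(U,I)>3\gamma$. Set $\Delta=\lceil3\gamma\rceil\le4\beta h/\kappa$.

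At most $20\beta h/\kappa$ levels of $[p,t-1]$ have $|U_i|>\kappa/2$. So at least
$$\lfloor h/2\rfloor-1-20\beta h/\kappa\ \ge\ 2\Delta$$
heavy levels of $J$ have $|D_i|\ge\kappa/2$. Lemma 3.3(b) gives $\gamma\ge\Delta/2\ge3\gamma/2$, a contradiction. This proves (4.4). Its mirror image is proved in the same way.

*Step 2. A chain through the clean levels.*

Let $t$ be clean. If $t<T$, then $\kappa g([t,t+1])\le2\beta$. Thus $r_{t+1}\le2\beta$, and in particular $Y_{t+1}$ is nonempty. Choose $B\subseteq Y_{t+1}$ of size $r_{t+1}$. By Lemma 3.1(a), fewer than $r_t$ jobs of $Y_t$ have no successor in $B$. Every other job $v\in Y_t$ has $S^+(v)=S(b)$ for some $b\in B$, which leaves at most $2\beta$ possibilities for $S^+(v)$. If $t=T$ there is only one possibility.

The same reasoning applies to $S(v)$, using level $t-1$. So at least $\kappa-2\beta$ jobs of $Y_t$ fall into at most $4\beta^2$ types. Since $\beta^3=o(\kappa)$, some type has at least $\beta\ge r_t$ jobs. Let $z_t$ be a job of this type.

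Jobs of one type have the same predecessors and successors. Apply Step 1 to the complement of the downset generated by the jobs of the type of $z_t$, and apply its mirror image likewise. For $s<t<u$ we obtain:

(∗∗) At most $20\beta H([s,t])$ jobs of $P_{[s,t-1]}$ fail to precede $z_t$, and at most $20\beta H([t,u])$ jobs of $P_{[t+1,u]}$ fail to follow $z_t$.

Now let $s<t$ both be clean, and put $h=H([s,t])$. If $h=2$, then $g([s,t])<1$, and Lemma 3.1(a) gives $z_s<z_t$. If $h\ge3$, the levels strictly between $s$ and $t$ contain at least $(h-2)\kappa>40\beta h$ jobs. By (∗∗), one of them follows $z_s$ and precedes $z_t$. Hence the jobs $z_t$ form a chain.

Call a job *regular* if it follows $z_s$ for every earlier clean level $s$ and precedes $z_t$ for every later clean level $t$. It suffices to check the nearest clean level on each side. Sum (∗∗) over the intervals between successive clean levels and the two end intervals. This shows that at most $80\beta H$ jobs are not regular.

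Let $Q$ be the set of regular jobs on heavy levels. By (4.2),
$$\kappa T-|Q|\le(\kappa T-n)+\kappa G+80\beta H\le81\beta H.\tag{4.5}$$
Number the heavy levels $t_1<\dots<t_H$. If $t_{i-1},t_i,t_{i+1}$ are clean, Lemma 3.1(b) shows that fewer than $r_{t_i}$ jobs of $Y_{t_i}$ are not regular. In that case
$$1\le r(Q\cap Y_{t_i})\le r_{t_i}\le\beta.\tag{4.6}$$

*Step 3. Separating early colors from late colors.*

Call $i<H$ a *cut* if $s=t_i$ and $t=t_{i+1}$ are clean, $t-s\le10\theta$, and $r_s,r_t\le\theta^2$. For a cut, call the fewer than $10\theta$ colors of $S(z_t)\setminus S^+(z_s)$ *intermediate*. Let $E_i$ consist of $S^+(z_s)$ and those intermediate colors that occur fewer than $r_t$ times in $Y_t$. By Lemma 3.1(a), each remaining intermediate color occurs fewer than $r_s$ times in $Y_s$.

A job of $Q$ below level $s$ precedes $z_s$, so its color is in $E_i$. A job of $Q$ above level $t$ follows $z_t$, so its color is not in $E_i$. A job of $Q\cap Y_s$ has its color in $S(z_t)$, and a job of $Q\cap Y_t$ has its color outside $S^+(z_s)$.

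Thus, for jobs of $Q$, the conditions "color in $E_i$" and "level at most $s$" disagree only for intermediate colors, and for fewer than $\theta^2$ jobs of each such color. If $M_i$ denotes the number of jobs of $Q$ with color in $E_i$, then
$$\bigl|\,M_i-|Q\cap P_{[1,t_i]}|\,\bigr|\le10\theta^3.\tag{4.7}$$

The sets $E_i$ increase with $i$, because the jobs $z_t$ form a chain. Each color has at most $\kappa$ jobs, so the *unused capacity* $d_i=\kappa|E_i|-M_i$ is nondecreasing over the cuts. By (4.5),
$$0\le d_i\le81\beta H.\tag{4.8}$$

*Step 4. Counting modulo $\kappa$.*

Let $m=\lceil21\theta^3\rceil$. Call $i$ *good* if $i$ and $i+m$ are cuts and $t_i,\dots,t_{i+m+1}$ are all clean. For good $i$, (4.6) and (4.7) show that $M_{i+m}-M_i$ is congruent modulo $\kappa$ to an integer in
$$[\,m-20\theta^3,\ m\beta+20\theta^3\,]\subseteq[1,\kappa/2].$$
The nonnegative integer $d_{i+m}-d_i$ is congruent to the negative of this integer. It is therefore at least $\kappa/2$.

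Most indices are good. Since $T<\theta H$, at most $H/10$ of the differences $t_{i+1}-t_i$ exceed $10\theta$. By (3.2) and (4.2), only $o(H)$ levels have $r_t>\theta^2$, and $m=o(H)$. By (4.3), heavy levels that are not clean exclude only $o(H)$ indices. So at least $(4/5-o(1))H\ge H/2$ indices are good.

Some congruence class modulo $m$ contains at least $H/(2m)$ good indices. Adding their increments $d_{i+m}-d_i$ and using (4.8), we get $\kappa H/(4m)\le81\beta H$. This says $\kappa=O(\theta^8)$, whereas $\kappa=\theta^{16}$. ■

**Levels of moderate size.** The next lemma is the source of the logarithm. Its covering argument, and the summation that follows it, are modeled on the $L\log L$ theorem of Stein [1969] for the Hardy–Littlewood maximal function.

**Lemma 4.3** Let $\lambda$ be a positive integer, and let $w$ be the number of levels with more than $\lambda$ jobs. Then
$$w\ge\frac{n-\lambda T}{416\,\lambda\kappa}-8\Bigl(G+\frac{2T}{\kappa}\Bigr).$$

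**Proof:** To avoid boundary effects, place a chain of $T$ new jobs below $P$ and another above it, giving each new job a new color. The result is in Boolean form with $3T$ colors. It has the same value of $w$, and its total gain is $G'=G+2T/\kappa$. We work in this poset. Call a level *narrow* if it has at most $\lambda$ jobs, and let $w(K)$ count the other levels of an interval $K$.

Let $J^-,I,J^+$ be consecutive intervals, each of length $\ell$, with union $K$. We claim that
$$|P_I|\ge32\lambda\kappa\ell\quad\Longrightarrow\quad w(K)+8g(K)\ge\ell/2.\tag{4.9}$$

We may assume that $w(K)<\ell/2$, so each of $J^-$ and $J^+$ has more than $\ell/2$ narrow levels. Say that a job *misses* a level if it is comparable with no job on that level. For narrow $x\in J^-$ and $y\in J^+$, Lemma 3.4 shows that all but at most $6\lambda\kappa\ell<|P_I|/2$ jobs of $P_I$ miss $x$ or $y$. Hence either every narrow level of $J^+$ is missed by at least a quarter of $P_I$, or every narrow level of $J^-$ is. We treat the first case; the second is its mirror image.

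A job of $P_I$ misses on average at least $\ell/8$ levels of $J^+$. So at least one sixteenth of these jobs each miss at least $\Delta=\lceil\ell/16\rceil$ levels of $J^+$. Let $U$ be the upset that they generate. A chain in $U\cap P_{J^+}$ lies above a single generator, so it has at most $\ell-\Delta$ jobs. Also $|U\cap P_I|\ge2\kappa\ell$, so $\mu(U,I)\ge\ell\ge\Delta$. Lemma 3.3(a) gives $g(K)\ge\ell/16$, which proves (4.9).

For each level $t$ with $|Y_t|\ge32\lambda\kappa$, choose a longest interval $I$ containing $t$ with $|P_I|\ge32\lambda\kappa|I|$. Its length $\ell$ is at most $(\kappa+2)T/(32\kappa)\le T/2$, so the tripled interval $K$ lies within the $3T$ levels. By maximality and (4.9),
$$|P_K|<96\lambda\kappa\ell\le192\lambda\kappa\,\bigl(w(K)+8g(K)\bigr).$$
By the covering property, these levels $t$ together contain at most $384\lambda\kappa(w+8G')$ jobs. The other levels of $P$ contain at most $32\lambda\kappa w+\lambda T$ jobs. Thus $n\le\lambda T+416\lambda\kappa(w+8G')$. ■

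**Proof of Theorem 4.1:** Let $1\le\lambda\le\kappa^{1/17}$. By (4.1), $n-\lambda T=(1-o(1))\kappa T$ and $G+2T/\kappa=o(T/\lambda)$. By Lemma 4.2, $H=o(T/\lambda)$. These estimates are uniform in $\lambda$. For large $\kappa$, Lemma 4.3 therefore gives at least $T/(500\lambda)$ *light* levels with more than $\lambda$ jobs. Summing over $\lambda$, we find that the light levels contain at least
$$\sum_{1\le\lambda\le\kappa^{1/17}}\frac{T}{500\lambda}\ \ge\ \frac{T\ln\kappa}{8500}$$
jobs. They contain at most $\kappa G\le\varepsilon\kappa T$ jobs. Hence $\varepsilon\ge(\ln\kappa)/(8500\kappa)$. ■

**Preemptive schedules.** Give each job a positive integer processing time $p_v$, and let $\sigma^*_\kappa$ be the optimal preemptive schedule length on $\kappa$ machines. The fractional form of the antichain bound is
$$a^*_\kappa=\min\Bigl\{\sum_Ay_A:\ \sum_{A\ni v}y_A=p_v\text{ for all }v,\ \ y\ge0\Bigr\},$$
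where $A$ ranges over antichains of size at most $\kappa$. Equivalently, $a^*_\kappa$ is the least $t>0$ for which $p/t$ lies in the antichain polytope of Shum and Trotter. Let $\rho^*_\kappa$ be the supremum of $\sigma^*_\kappa/a^*_\kappa$ over all posets and processing times.

**Corollary 4.4** For $\kappa\ge4$ we have $2-2/\lfloor\kappa/\log_2\kappa\rfloor\le\rho^*_\kappa\le\rho_\kappa$. Hence $\rho^*_\kappa=2-\Theta((\log\kappa)/\kappa)$ as $\kappa\to\infty$.

**Proof:** Take a rational optimal solution $y$ with common denominator $N$, and replace each job $v$ by a chain of $Np_v$ unit jobs. Taking $Ny_A$ copies of each $A$ partitions the new poset into $Na^*_\kappa$ antichains of size at most $\kappa$. An optimal schedule for this poset, with time divided by $N$, is a preemptive schedule of length at most $\rho_\kappa a^*_\kappa$.

For the lower bound use the poset of Theorem 2.1 with unit processing times. Even with preemption, its central jobs need more than $T-1$ units of time. The chains before and after them need $T-1$ more, while $a^*_\kappa\le T$. ■

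## 5. Concluding Remarks

The integrality of the partition is essential to Theorem 4.1. An antichain of $\kappa+1$ unit jobs has $\sigma_\kappa/a^*_\kappa=2-2/(\kappa+1)$, so the logarithmic factor is lost when nonpreemptive schedules are compared with the fractional bound.

The ratios of Section 2 are not confined to short schedules. Both $a_\kappa$ and $\sigma_\kappa$ are additive when posets are placed in series, so the same ratios occur with $a_\kappa$ arbitrarily large.

We have not tried to optimize the constant 8500, and we do not know whether $(2-\rho_\kappa)\kappa/\ln\kappa$ converges. The first value left undetermined is $\rho_7$, which lies between $5/3$ and $7/4$.
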